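\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\mm}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\supp}{\mathrm{supp}}

\title{Gomory's inequality for vertices of general integer hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend Gomory's product inequality for vertices of corner polyhedra, with no loss in the constant, to the integer hull of an arbitrary convex set. If $K\subset\R^d$ is open and convex and $z$ is a vertex of $\conv(K\cap\Z^d)$, then some closed halfspace $H$ containing $z$ satisfies
\[
\vol_d(K\cap H)\le \frac{d^d}{d!}\,.
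\]
For an orthant this is exactly Gomory's inequality. More generally, the halfspace depth of a lattice point measured by volume is at most $d^d/d!$ times its depth measured by counting lattice points. The constant is optimal for every dimension and every depth. We deduce an optimal transference bound for the integrality gap of convex integer programs and a sparsity bound of optimal order for programs with a cardinality constraint. We also show that Ehrhart's volume bound $(d+1)^d/d!$ holds whenever the centroid is a vertex of the hull of the interior lattice points, however many such points there are. The proof is elementary and uses polynomials in characteristic two.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

This paper determines how deep inside a convex set a vertex of its integer hull can lie. The answer is that Gomory's corner polyhedra are the extreme case.

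Let $A\in\Z^{m\times n}$ have rank $m<n$, let $b\in\Z^m$, and let $\gcd(A)$ be the greatest common divisor of the $m\times m$ minors of $A$. Fix a set $\gamma$ of $m$ column indices such that the submatrix $A_\gamma$ is nonsingular. The corner polyhedron of $\gamma$ is the convex hull of the integer solutions to $Ax=b$ with $x_j\ge0$ for $j\notin\gamma$. Gomory \cite{Gomory} proved that each of its vertices $z^*$ satisfies
\begin{equation}\label{eq:gomory}
\prod_{j\notin\gamma}(z^*_j+1)\le\frac{|\det(A_\gamma)|}{\gcd(A)}\,.
\end{equation}
Aliev, Celaya, Henk and Williams \cite{ACHW} derived from \eqref{eq:gomory} an optimal transference between proximity and sparsity. They extended \eqref{eq:gomory} to degenerate vertices of the linear relaxation, losing one factor of the support size for each extra constraint, and raised the problem of treating general integer hulls. Bounds for general programs in standard form were then obtained by Aliev, Celaya and Henk \cite{ACH} and by Aliev, Averkov, Jones and Oertel \cite{AAJO}.

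All these extensions place a centrally symmetric body around the vertex and apply the theorem of Minkowski or of Blichfeldt. We use the whole feasible region instead.

Throughout, $K\subset\R^d$ is an open convex set, possibly unbounded, and $\Gamma\subset\R^d$ is a full-dimensional affine lattice with determinant $\det(\Gamma)$. The \emph{integer hull} of $K$ is $K_I=\conv(K\cap\Gamma)$, and a \emph{vertex} of $K_I$ is an extreme point. For $z\in K$ put
\[
v_K(z)=\inf_H\vol_d(K\cap H)\,,\qquad N_K(z)=\inf_H|K\cap H\cap\Gamma|\,,
\]
where $H$ runs over the closed halfspaces containing $z$. We call $v_K(z)$ the \emph{volume depth} and $N_K(z)$ the \emph{lattice depth} of $z$.

\begin{thm}\label{thm:vertex}
Every vertex $z^*$ of $K_I$ satisfies
\begin{equation}\label{eq:vertex}
v_K(z^*)\le\frac{d^d}{d!}\det(\Gamma)\,.
\end{equation}
\end{thm}

To recover \eqref{eq:gomory}, use the $d=n-m$ nonbasic variables as coordinates. The integer solutions to $Ax=b$ then form an affine lattice of determinant $|\det(A_\gamma)|/\gcd(A)$. The corner polyhedron is the integer hull of the open orthant $K=\{x:x_j>-1\text{ for all }j\}$. By Lemma~\ref{lem:cone} below,
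\[
v_K(z^*)=\frac{d^d}{d!}\prod_{j\notin\gamma}(z_j^*+1)\,,
\]
so \eqref{eq:vertex} and \eqref{eq:gomory} coincide. To restore the nonnegativity of a basic variable $x_i$, one adds the inequality $x_i>-1$ to the description of $K$. Hence Theorem~\ref{thm:vertex} covers the corner polyhedron, every intermediate Gomory relaxation and the integer hull of the original program with one constant. It allows nonlinear convex constraints as well.

It is known that vertices of integer hulls lie in caps of bounded volume. This follows from Minkowski's theorem for the Macbeath region $K\cap(2z^*-K)$, and it is central to the work of B\'ar\'any and Larman \cite{BL}. The content of Theorem~\ref{thm:vertex} is the exact constant.

Our second result applies to all lattice points. For example, if at most $\ell$ feasible points have linear cost at most that of $z$, then $N_K(z)\le\ell$.

\begin{thm}\label{thm:depth}
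Every point $z\in K\cap\Gamma$ satisfies
\begin{equation}\label{eq:depth}
v_K(z)\le\frac{d^d}{d!}\,N_K(z)\det(\Gamma)\,.
\end{equation}
For all positive integers $d$ and $\ell$, equality is attained with $N_K(z)=\ell$.
\end{thm}

Both theorems follow from a stronger statement, which controls a whole family of parallel caps.

\begin{thm}\label{thm:potential}
Let $z\in K\cap\Gamma$ and let $\ell$ be a positive integer. Assume that $N_K(z)\le\ell$ or that $z$ is a vertex of $K_I$. Then there is an affine function $\varphi$ with $\varphi\ge0$ on $K$ and $\varphi(z)=d$ such that
\begin{equation}\label{eq:potential}
\vol_d(\{x\in K:\varphi(x)\le\eta\})\le\frac{\eta^d}{d!}\,\ell\det(\Gamma)\qquad\text{for all }\eta\ge0\,.
\end{equation}
\end{thm}

Write $\one$ for the all-ones vector. For $K=\R^d_{>0}$, $\Gamma=\Z^d$, $z=\one$ and $\ell=1$, the function $\varphi(x)=x_1+\dots+x_d$ gives equality in \eqref{eq:potential} for every $\eta$.

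\subsection{Transference for the integrality gap}

Let $c\in\R^d$ be a unit vector and consider the convex integer program
\begin{equation}\label{eq:cip}
\min\{c^\top x:x\in K\cap\Gamma\}\,.
\end{equation}
Its \emph{integrality gap} $IG$ is its optimal value minus $\inf\{c^\top x:x\in K\}$. A large gap forces the level set through an optimal vertex to be small around that vertex.

\begin{thm}\label{thm:gap}
Let $d\ge2$ and let $z^*$ be a vertex of $K_I$ that solves \eqref{eq:cip}. Let $S$ be a $(d-1)$-dimensional compact convex set with centroid $z^*$, contained in the closure of $K$ and in the hyperplane $\{x:c^\top x=c^\top z^*\}$. Then
\begin{equation}\label{eq:gap}
IG\cdot\vol_{d-1}(S)\le\frac{d^d}{(d-1)!}\det(\Gamma)\,.
\end{equation}
Equality is attained for every $d$.
\end{thm}

The transference bounds of \cite{ACH} come from an estimate of this kind for a centrally symmetric $S$, namely a section of a box. Theorem~\ref{thm:gap} needs no symmetry.

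\subsection{Product and sparsity bounds in standard form}

Let
\[
P_I(A,b)=\conv(\{x\in\Z^n_{\ge0}:Ax=b\})\,.
\]
For a vertex $z^*$ of $P_I(A,b)$ and $D=\mathrm{diag}(z_1^*+1,\dots,z_n^*+1)$, Theorem~3 of \cite{AAJO} gives $\det(D)\le\sqrt{\det(AD^2A^\top)}/\gcd(A)$. For fixed $m$, the next result gains a factor of order up to $\sqrt n$.

\begin{thm}\label{thm:product}
Let $z^*$ be a vertex of $P_I(A,b)$ and let $D=\mathrm{diag}(u_1,\dots,u_n)$ with $0<u_j\le z_j^*+1$. Let $\sigma$ be the Euclidean distance from $\one$ to the row space of $AD$. Then
\begin{equation}\label{eq:product}
\prod_{j=1}^nu_j\le12^m\sqrt{\frac{1+\sigma^2}{n+1}}\cdot\frac{\sqrt{\det(AD^2A^\top)}}{\gcd(A)}\,.
\end{equation}
\end{thm}

The bound \eqref{eq:product} improves on that of \cite{AAJO} precisely when $144^m(1+\sigma^2)<n+1$. The main example is a program with a \emph{cardinality constraint}, by which we mean that $\one$ lies in the row space of $A$.

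\begin{cor}\label{cor:sparsity}
Suppose that $\one$ lies in the row space of $A$. Let $z^*\ne0$ be a vertex of $P_I(A,b)$, let $s$ be the size of its support and let $\rho$ be its smallest nonzero entry. Then
\begin{equation}\label{eq:sparsity}
\sqrt{s+1}\,(\rho+1)^{s-m}\le12^m\,\frac{\sqrt{\det(AA^\top)}}{\gcd(A)}\,.
\end{equation}
For each $m\ge2$ and all $s>m$, this is optimal up to a factor depending only on $m$.
\end{cor}

The estimate $(\rho+1)^{s-m}\le\sqrt{\det(AA^\top)}/\gcd(A)$ of \cite{ACHW}, which refines the support bound of \cite{Support}, holds for all $A$. The extra factor $\sqrt{s+1}$ does not: this is shown by $A=(1,2,\dots,2^{s-1})$ and $z^*=\one$.

\subsection{Convex bodies centred at a lattice point}

Ehrhart \cite{Ehrhart} conjectured that a convex body in $\R^d$ whose centroid is its only interior point in $\Z^d$ has volume at most $(d+1)^d/d!$. Minkowski's theorem and an inequality of Milman and Pajor \cite{MP} give the bound $4^d$. Berman and Berndtsson \cite{BB} proved the conjecture for a class of polytopes, and it was recently proved in full by complex-analytic methods \cite{OpenAI}. We do not use these results. Theorem~\ref{thm:depth} shows that uniqueness of the interior lattice point is not needed.

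\begin{cor}\label{cor:ehrhart}
Suppose that $K$ is bounded and that its centroid $z$ belongs to $\Gamma$. Then
\begin{equation}\label{eq:ehrhart}
\vol_d(K)\le\frac{(d+1)^d}{d!}\,N_K(z)\det(\Gamma)\,.
\end{equation}
Equality is attained for every $d$ and every value of $N_K(z)$. In particular, Ehrhart's bound holds whenever $z$ is a vertex of $K_I$.
\end{cor}

The proof of Theorem~\ref{thm:potential} combines several earlier ideas. Counting the conditions for vanishing to high order at a point is the basis of the volume bounds of Fujita \cite{Fujita} and of \cite{OpenAI}. The convexity of normalized leading exponents was exploited by Okounkov \cite{Okounkov}. Our use of positive characteristic is modelled on Olson's group algebra method \cite{Olson} and on Frobenius splitting \cite{MR}. The passage from $d^d/d!$ to $(d+1)^d/d!$ through Gr\"unbaum's inequality appears in \cite{BB}. The point of the present argument is that a monomial order compatible with a cost vector makes the lattice points of higher cost irrelevant.

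\section{Cones and Laurent polynomials}

We begin by computing the volume depth in a cone.

\begin{lemma}\label{lem:cone}
Let $S\subset\R^d$ be a $(d-1)$-dimensional compact convex set with centroid $z$. Let $x^*$ be a point at distance $\delta>0$ from the affine hull of $S$, and let
\[
C=\{x^*+t(y-x^*):t>0,\ y\in\mathrm{relint}(S)\}\,.
\]
Then $v_C(z)=\delta\,\vol_{d-1}(S)/d$. In particular, for $C=\R^d_{>0}$ and any $z\in C$,
\begin{equation}\label{eq:orthant}
v_C(z)=\frac{d^d}{d!}\,z_1\cdots z_d\,.
\end{equation}
\end{lemma}

\begin{proof}
We may take $x^*=0$, and it is enough to consider halfspaces of the form $H=\{x:w^\top x\le w^\top z\}$ with $w\ne0$. If $w$ is negative somewhere on $C$, then $C\cap H$ contains a translate of a nonempty open cone and has infinite volume. Otherwise $w$ is positive on $C$, and we scale it so that $w^\top z=1$. By Jensen's inequality,
\[
\vol_d(C\cap H)=\frac\delta d\int_S(w^\top y)^{-d}\,dy\ge\frac\delta d\,\vol_{d-1}(S)\,.
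\]
Equality holds when $w^\top y=1$ on $S$. For \eqref{eq:orthant}, take $S=\conv(dz_1e_1,\dots,dz_de_d)$, where $e_1,\dots,e_d$ are the standard basis vectors.
\end{proof}

Let $\F$ be an algebraically closed field of characteristic two and let
\[
R=\F[X_1^{\pm1},\dots,X_d^{\pm1}]\,.
\]
We write $f\in R$ as $f=\sum_{u\in\Z^d}f_uX^u$ and call the vectors $u$ with $f_u\ne0$ the \emph{exponents} of $f$. For $\xi\in(\F^*)^d$, let $\mm_\xi$ be the ideal generated by $X_1-\xi_1,\dots,X_d-\xi_d$. The monomials in these generators of degree less than $r$ form a basis of $R/\mm_\xi^r$, so
\begin{equation}\label{eq:jets}
\dim_\F R/\mm_\xi^r=\binom{r+d-1}{d}\,.
\end{equation}

\begin{lemma}\label{lem:frobenius}
Let $q$ be a power of two and let $g\in\mm_\xi^r$ with $r>d(q-1)$. Then
\[
\sum_{p\in\Z^d}g_{qp}\,\xi^{qp}=0\,.
\]
\end{lemma}

\begin{proof}
A product of $r$ generators of $\mm_\xi$ contains some $X_i-\xi_i$ at least $q$ times. Since $(X_i-\xi_i)^q=X_i^q-\xi_i^q$, we can write
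\[
g=\sum_{i=1}^d(X_i^q-\xi_i^q)h_i\,,\qquad h_i\in R\,.
\]
Let $\Phi:R\to R$ be the linear map that deletes all terms whose exponents are not in $q\Z^d$. It commutes with multiplication by each $X_i^q$. Thus $\Phi(g)=\sum_i(X_i^q-\xi_i^q)\Phi(h_i)$, and this polynomial vanishes at $\xi$.
\end{proof}

\begin{lemma}\label{lem:points}
For distinct $p_1,\dots,p_\ell\in\Z^d$ there are points $\xi^{(1)},\dots,\xi^{(\ell)}\in(\F^*)^d$ such that the matrix $\big((\xi^{(i)})^{qp_j}\big)_{i,j=1}^\ell$ is nonsingular whenever $q$ is a power of two.
\end{lemma}

\begin{proof}
The field $\F$ is infinite, so $X^{p_1},\dots,X^{p_\ell}$ are linearly independent as functions on $(\F^*)^d$. We can therefore choose the points so that the determinant is nonzero for $q=1$. The map $a\mapsto a^q$ is a field homomorphism, so the determinant for general $q$ is the $q$-th power of the determinant for $q=1$.
\end{proof}

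\section{Proof of Theorem \ref{thm:potential}}

The statement is invariant under invertible affine maps, so we assume that $\Gamma=\Z^d$ and $z=0$. Until Section~\ref{sec:unbounded} we also assume that $K$ is bounded.

In this case $K_I$ is a polytope, and each of its vertices has lattice depth one. Under either hypothesis, therefore, $N_K(0)\le\ell$. After decreasing $\ell$ if necessary, there is a vector $c\ne0$ with
\begin{equation}\label{eq:cheap}
\{p\in K\cap\Z^d:c^\top p\le0\}=\{p_1,\dots,p_\ell\}\,,\qquad p_1=0\,,
\end{equation}
where the $p_j$ are distinct. Fix points $\xi^{(1)},\dots,\xi^{(\ell)}$ as in Lemma~\ref{lem:points}.

Order the vectors $u\in\Z^d$ by comparing $(c^\top u,u_1,\dots,u_d)$ lexicographically. For $0\ne f\in R$, let $\lead(f)$ be the largest exponent of $f$. The order is total and translation invariant, so
\[
\lead(fg)=\lead(f)+\lead(g)\,.
\]
For integers $t\ge1$ and $r\ge0$, consider the finite-dimensional vector space
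\[
W(t,r)=\Big\{f\in\bigcap_{i=1}^\ell\mm_{\xi^{(i)}}^r:\text{all exponents of $f$ lie in }tK\Big\}\,.
\]
Convexity gives $tK+t'K=(t+t')K$, and hence
\begin{equation}\label{eq:mult}
W(t,r)\cdot W(t',r')\subset W(t+t',r+r')\,.
\end{equation}

\subsection{Leading exponents and orders of vanishing}

\begin{lemma}\label{lem:origin}
If $0\ne f\in W(t,r)$ and $\lead(f)=0$, then $r\le dt$.
\end{lemma}

\begin{proof}
Assume that $r>dt$. Choose a power of two $q\ge t$ so large that $k=\lfloor q/t\rfloor$ satisfies $kr>dq$, and put $g=f^k$. By \eqref{eq:mult}, $g\in W(kt,kr)$. Since $0\in K$ and $kt\le q$, all exponents of $g$ lie in $qK$. Moreover, $\lead(g)=0$. So $g_0\ne0$, and every exponent $u$ of $g$ satisfies $c^\top u\le0$.

By \eqref{eq:cheap}, the exponents of $g$ that lie in $q\Z^d$ are among $qp_1,\dots,qp_\ell$. Lemma~\ref{lem:frobenius} now gives
\[
\sum_{j=1}^\ell g_{qp_j}\,(\xi^{(i)})^{qp_j}=0\qquad\text{for }i=1,\dots,\ell\,.
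\]
This linear system is nonsingular by Lemma~\ref{lem:points}. Thus $g_0=g_{qp_1}=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:affine}
There is a vector $w\in\R^d$ such that $\varphi(x)=d+w^\top x$ is nonnegative on $K$ and
\begin{equation}\label{eq:affine}
\frac rt\le\varphi\Big(\frac{\lead(f)}t\Big)\qquad\text{for all }t\ge1,\ r\ge0\text{ and }0\ne f\in W(t,r)\,.
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
M=\Big\{\Big(\frac{\lead(f)}t,\frac rt\Big):t\ge1,\ r\ge0,\ 0\ne f\in W(t,r)\Big\}\subset\Q^d\times\Q\,.
\]
Taking $f$ to be a monomial and $r=0$, we see that
\begin{equation}\label{eq:base}
(K\cap\Q^d)\times\{0\}\subset M\,.
\end{equation}

We claim that $\conv(M)$ does not meet the ray $L=\{(0,\eta):\eta>d\}$. Otherwise there are finitely many nonzero $f_i\in W(t_i,r_i)$ and numbers $\lambda_i\ge0$ such that
\[
\sum_i\lambda_i=1\,,\qquad\sum_i\lambda_i\frac{\lead(f_i)}{t_i}=0\,,\qquad\eta:=\sum_i\lambda_i\frac{r_i}{t_i}>d\,.
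\]
The nonnegative solutions of the first two equations form a rational polytope. Maximizing $\eta$ over this polytope, we may assume that all $\lambda_i$ are rational. Choose a positive integer $T$ for which all the numbers $k_i=T\lambda_i/t_i$ are integers. By \eqref{eq:mult}, the polynomial $\prod_if_i^{k_i}$ belongs to $W(T,T\eta)$, and its leading exponent is $0$. This contradicts Lemma~\ref{lem:origin} and proves the claim.

Separating the disjoint convex sets $\conv(M)$ and $L$, we find $(a,\beta)\ne(0,0)$ with
\[
a^\top x+\beta y\le\beta\eta\qquad\text{for all }(x,y)\in M\text{ and all }\eta>d\,.
\]
Letting $\eta\to\infty$ shows that $\beta\ge0$. If $\beta=0$, then \eqref{eq:base} gives $a^\top x\le0$ on $K$. As $K$ is a neighbourhood of the origin, this would force $a=0$. So $\beta>0$, and we put $w=-a/\beta$. Letting $\eta$ decrease to $d$ gives \eqref{eq:affine}. Nonnegativity of $\varphi$ on $K$ follows from \eqref{eq:base} by continuity.
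\end{proof}

\subsection{Counting exponents}

Take $\varphi$ from Lemma~\ref{lem:affine}, fix $\eta\ge0$, and put
\[
K_\eta=\{x\in K:\varphi(x)\le\eta\}\,.
\]
For a positive integer $t$, let $r=\lfloor\eta t\rfloor+1$. By Gaussian elimination, the nonzero elements of $W(t,r)$ have exactly $\dim W(t,r)$ distinct leading exponents. All of them lie in $tK$. Since $r/t>\eta$, inequality \eqref{eq:affine} shows that none of them lies in $tK_\eta$. Hence
\[
\dim W(t,r)\le|tK\cap\Z^d|-|tK_\eta\cap\Z^d|\,.
\]
On the other hand, \eqref{eq:jets} gives
\[
\dim W(t,r)\ge|tK\cap\Z^d|-\ell\binom{r+d-1}{d}\,.
\]
Therefore
\[
|tK_\eta\cap\Z^d|\le\ell\binom{\lfloor\eta t\rfloor+d}{d}\,.
\]
The set $K_\eta$ is bounded and convex, and so it is Jordan measurable. Dividing by $t^d$ and letting $t\to\infty$, we obtain $\vol_d(K_\eta)\le\ell\eta^d/d!$. This proves the theorem for bounded $K$.

\subsection{Unbounded sets}\label{sec:unbounded}

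Let $K^{(j)}$ be the intersection of $K$ with the open ball of radius $j\ge1$ about the origin. The hypothesis of the theorem passes from $K$ to $K^{(j)}$. So the bounded case provides a function $\varphi_j(x)=d+w_j^\top x$ for each $K^{(j)}$. All these functions are nonnegative on the neighbourhood $K^{(1)}$ of the origin, and hence the sequence $(w_j)$ is bounded. Pass to a subsequence converging to some $w$, and put $\varphi(x)=d+w^\top x$. Then $\varphi\ge0$ on $K$.

Let $0\le\eta<\eta'$. Each $x\in K$ with $\varphi(x)\le\eta$ satisfies $x\in K^{(j)}$ and $\varphi_j(x)\le\eta'$ for all large $j$ in the subsequence. By Fatou's lemma,
\[
\vol_d(\{x\in K:\varphi(x)\le\eta\})\le\ell\,\frac{(\eta')^d}{d!}\,.
\]
Letting $\eta'$ decrease to $\eta$ gives \eqref{eq:potential}.\qed

\section{Proofs of Theorems \ref{thm:vertex} and \ref{thm:depth}}

For Theorem~\ref{thm:vertex}, apply Theorem~\ref{thm:potential} with $z=z^*$ and $\ell=1$. For Theorem~\ref{thm:depth}, we may assume that $N_K(z)$ is finite, and we take $\ell=N_K(z)$. In both cases \eqref{eq:potential} with $\eta=d$ gives
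\[
\vol_d(\{x\in K:\varphi(x)\le\varphi(z)\})\le\frac{d^d}{d!}\,\ell\det(\Gamma)\,.
\]
The set $\{x:\varphi(x)\le\varphi(z)\}$ is either a closed halfspace containing $z$ or all of $\R^d$. So the left-hand side is at least $v_K(z)$, which proves \eqref{eq:vertex} and \eqref{eq:depth}.

For the equality statement, take $K=\R^d_{>0}$, $\Gamma=\Z^d$ and $z=(\ell,1,\dots,1)^\top$. The positive integer points of the halfspace
\begin{equation}\label{eq:halfspace}
\frac{x_1}\ell+x_2+\dots+x_d\le d
\end{equation}
are $(i,1,\dots,1)^\top$ for $i=1,\dots,\ell$. Thus $N_K(z)\le\ell$. By \eqref{eq:orthant}, $v_K(z)=\ell d^d/d!$. It follows from \eqref{eq:depth} that $N_K(z)=\ell$ and that equality holds.\qed

\section{Proof of Theorem \ref{thm:gap}}

Take any $x^*\in K$ with $\delta=c^\top(z^*-x^*)>0$. Let $C$ be the open cone with apex $x^*$ over $S$, as in Lemma~\ref{lem:cone}. The set $S$ lies in the closure of $K$ and contains the point $z^*\in K$, so $\mathrm{relint}(S)\subset K$. By convexity,
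\[
\{x\in C:c^\top x\le c^\top z^*\}\subset K\,.
\]
Since $z^*$ solves \eqref{eq:cip}, every point of $C\cap\Gamma$ has cost at least $c^\top z^*$. A convex combination of such points that equals $z^*$ can therefore use only points of cost exactly $c^\top z^*$, and these lie in $K$. As $z^*$ is a vertex of $K_I$, it is also a vertex of $\conv(C\cap\Gamma)$.

Lemma~\ref{lem:cone} and Theorem~\ref{thm:vertex}, applied to $C$, give
\[
\frac\delta d\,\vol_{d-1}(S)=v_C(z^*)\le\frac{d^d}{d!}\det(\Gamma)\,.
\]
Taking the supremum over $x^*$ proves \eqref{eq:gap}.

For equality, take $K=\R^d_{>0}$, $\Gamma=\Z^d$, $c=\one/\sqrt d$, $z^*=\one$ and $S=\conv(de_1,\dots,de_d)$. Then $IG=\sqrt d$ and $\vol_{d-1}(S)=\sqrt d\,d^{d-1}/(d-1)!$.\qed

\section{Proof of Theorem \ref{thm:product}}

We need two results on central sections. Inequality \eqref{eq:msz} is due to Myroshnychenko, Stephen and Zhang \cite{MSZ}, and its case $k=n$ is Gr\"unbaum's inequality \cite{Grunbaum}. Inequality \eqref{eq:fradelizi} is due to Fradelizi \cite{Fradelizi}.

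\begin{thm}[\cite{MSZ,Fradelizi}]\label{thm:sections}
Let $Q\subset\R^n$ be a convex body with centroid $0$ and let $E$ be a linear subspace of dimension $k\ge1$. For every closed halfspace $H$ of $E$ containing $0$,
\begin{equation}\label{eq:msz}
\vol_k(Q\cap H)\ge\Big(\frac k{n+1}\Big)^k\vol_k(Q\cap E)\,.
\end{equation}
For every $x\in\R^n$,
\begin{equation}\label{eq:fradelizi}
\vol_k(Q\cap(x+E))\le\Big(\frac{n+1}{k+1}\Big)^k\vol_k(Q\cap E)\,.
\end{equation}
\end{thm}

Put $k=n-m$, $E=\ker(A)$ and $\Lambda=E\cap\Z^n$. We use the standard formula $\det(\Lambda)=\sqrt{\det(AA^\top)}/\gcd(A)$. The open simplex
\[
Q=\Big\{y\in\R^n:y_j>-u_j\text{ for all }j,\quad\sum_{j=1}^n\frac{y_j}{u_j}<1\Big\}
\]
has centroid $0$ and volume $(n+1)^n\det(D)/n!$.

If $y\in Q\cap\Lambda$, then $z^*+y$ is an integer solution to $Ax=b$ with all entries greater than $-1$. So $z^*+y\in P_I(A,b)$. Consequently, $0$ is a vertex of $\conv(Q\cap\Lambda)$. Applying Theorem~\ref{thm:vertex} in $E$ and using \eqref{eq:msz}, we get
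\[
\vol_k(Q\cap E)\le\frac{(n+1)^k}{k!}\det(\Lambda)\,.
\]
The factor in \eqref{eq:fradelizi} equals $(1+m/(k+1))^k$ and is at most $e^m$.

Let $Y$ be uniformly distributed on $Q$, and let $p$ be the density of $AY$ on $\R^m$. For every $x\in\R^n$,
\begin{equation}\label{eq:upper}
\begin{split}
p(Ax)&=\frac{\vol_k(Q\cap(x+E))}{\vol_n(Q)\sqrt{\det(AA^\top)}}\\
&\le\frac{n!}{k!\,(n+1)^m}\cdot\frac{e^m}{\gcd(A)\det(D)}\le\frac{e^m}{\gcd(A)\det(D)}\,.
\end{split}
\end{equation}
Let $B$ be the covariance matrix of $AY$. The differential entropy of $AY$ is at least $-\ln\sup p$. It is at most the entropy of a Gaussian vector with covariance $B$. Hence
\begin{equation}\label{eq:lower}
\sup p\ge(2\pi e)^{-m/2}\det(B)^{-1/2}\,.
\end{equation}

It remains to compute $\det(B)$. We have $Y_j=u_j((n+1)\lambda_j-1)$, where $(\lambda_0,\dots,\lambda_n)$ is uniformly distributed on the standard $n$-simplex. The covariance of $\lambda_i$ and $\lambda_j$ equals $\big(\delta_{ij}-\frac1{n+1}\big)/((n+1)(n+2))$. Thus
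\[
B=\frac{n+1}{n+2}\,AD\Big(I-\frac{\one\one^\top}{n+1}\Big)DA^\top\,.
\]
The orthogonal projection of $\one$ onto the row space of $AD$ has squared length $n-\sigma^2$. The determinant formula for a rank-one update gives
\begin{equation}\label{eq:cov}
\det(B)\le\Big(1-\frac{n-\sigma^2}{n+1}\Big)\det(AD^2A^\top)=\frac{1+\sigma^2}{n+1}\det(AD^2A^\top)\,.
\end{equation}
Since $e\sqrt{2\pi e}<12$, inequalities \eqref{eq:upper}, \eqref{eq:lower} and \eqref{eq:cov} imply \eqref{eq:product}.\qed

\section{Proofs of Corollaries \ref{cor:sparsity} and \ref{cor:ehrhart}}

\subsection{Proof of Corollary \ref{cor:sparsity}}

Let $\tau=\supp(z^*)$. Let $\bar A$ consist of a maximal set of linearly independent rows of $A_\tau$, and let $\bar m\le m$ be their number. By \cite[Lemma~2.3]{ADON},
\begin{equation}\label{eq:sub}
\frac{\sqrt{\det(\bar A\bar A^\top)}}{\gcd(\bar A)}\le\frac{\sqrt{\det(AA^\top)}}{\gcd(A)}\,.
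\end{equation}
If $s\le m$, then \eqref{eq:sparsity} holds because $\sqrt{m+1}\le12^m$ and the right-hand side of \eqref{eq:sub} is at least one.

Now let $s>m$. The restriction $z^*_\tau$ is a vertex of $P_I(\bar A,\bar Az_\tau^*)$, and the row space of $\bar A$ contains $\one$. Apply Theorem~\ref{thm:product} to $\bar A$ with all $u_j=\rho+1$. Then $\sigma=0$, and we obtain
\[
(\rho+1)^s\le\frac{12^{\bar m}}{\sqrt{s+1}}\,(\rho+1)^{\bar m}\,\frac{\sqrt{\det(\bar A\bar A^\top)}}{\gcd(\bar A)}\,.
\]
Together with \eqref{eq:sub} and $\bar m\le m$, this proves \eqref{eq:sparsity}.

To see that the bound is optimal for $m=2$, take
\[
A=\begin{pmatrix}1&1&1&1&\cdots&1\\0&1&2&4&\cdots&2^{s-2}\end{pmatrix},\qquad b=A\one\,.
\]
The binary expansion of $2^{s-1}-1$ is its unique shortest representation as a sum of powers of two. Hence $z^*=\one$ is the unique maximizer of the first coordinate on $P_I(A,b)$, and so it is a vertex. Here $\rho=1$ and $\gcd(A)=1$, while Hadamard's inequality gives $\sqrt{\det(AA^\top)}\le2\sqrt s\,2^{s-2}$. For $m>2$, take the direct sum of such a matrix, with $s-m+2$ columns, and the identity matrix of order $m-2$.\qed

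\subsection{Proof of Corollary \ref{cor:ehrhart}}

Gr\"unbaum's inequality gives
\[
v_K(z)\ge\Big(\frac d{d+1}\Big)^d\vol_d(K)\,,
\]
so \eqref{eq:ehrhart} follows from Theorem~\ref{thm:depth}. If $z$ is a vertex of the polytope $K_I$, then $N_K(z)=1$.

Finally, let $\Gamma=\Z^d$ and
\[
K=\Big\{x\in\R^d_{>0}:\frac{x_1}\ell+x_2+\dots+x_d<d+1\Big\}\,.
\]
This simplex has centroid $z=(\ell,1,\dots,1)^\top$ and volume $\ell(d+1)^d/d!$. The halfspace \eqref{eq:halfspace} shows that $N_K(z)\le\ell$. Therefore $N_K(z)=\ell$, and equality holds in \eqref{eq:ehrhart}.\qed

\end{document}
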